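# Tracking Adversarial Targets Against Nonexpansive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear quadratic tracking of adversarial targets when the competitors are all stationary policies, linear or not, whose closed loop is $\rho$-Lipschitz. The regret over $T$ rounds is $O(\log^2T)$ for $\rho<1$ and can be linear for $\rho>1$. We determine what happens at $\rho=1$. In state dimension $n\ge3$, the minimax regret of every fully actuated system is
$$T^{D/(2D+2)+o(1)},\qquad D=\lceil n/2\rceil ,$$
and the upper bound holds for every stabilizable system. The exponent rises only at odd dimensions and always stays below $1/2$. The main step is a bound, sharp in its exponent, on the metric entropy of orbits of nonexpansive maps.

## 1. Introduction

Suppose that a camera has to follow an animal pacing around its enclosure. A feedback law with a contracting closed loop eventually holds the camera still. A law whose closed loop merely never increases distances can keep it circling, and still never amplifies an error in the state. How much harder is it to compete with laws of the second kind?

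We use the model of Abbasi-Yadkori, Bartlett and Kanade (2014):
$$x_{t+1}=Ax_t+Ba_t,\qquad \ell_t(x_t,a_t)=(x_t-g_t)^\top Q(x_t-g_t)+\|a_t\|^2 .$$
Here $x_t\in\mathbb R^n$, $a_t\in\mathbb R^d$ and $x_1=0$. The matrices $A$, $B$ and $Q\succ0$ are known. The target $g_t$ has norm at most $G>0$ and is revealed after round $t$. Let $\Pi_\rho$ be the set of all maps $\pi:\mathbb R^n\to\mathbb R^d$ for which $x\mapsto Ax+B\pi(x)$ is $\rho$-Lipschitz, and let $x^\pi_t$ be the trajectory of $\pi$. The minimax regret is
$$R_T(\rho)=\inf_{\text{learner}}\ \sup_{g_1,\dots,g_T}\ \sup_{\pi\in\Pi_\rho}\ \sum_{t=1}^T\big(\ell_t(x_t,a_t)-\ell_t(x_t^\pi,\pi(x_t^\pi))\big).$$

Abbasi-Yadkori et al. obtain $O(\log^2T)$ regret against bounded affine members of $\Pi_\rho$ for $\rho<1$. Their method descends from that of Even-Dar et al. (2009), which competes with all stationary policies of a mixing finite MDP. Their analysis replaces each competitor by its limiting state, and this step fails at $\rho=1$. For instance, take $A=0$, $B=Q=1$ and targets $0,1,0,1,\dots$. Every convergent trajectory has average loss at least $3/8$, whereas $\pi(x)=1/2-x$ has average loss $1/4$.

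Later results do not settle this case. Foster and Simchowitz (2020) and Bhatia and Sridharan (2020) treat tracking with stable linear or affine competitors. Xu (2026) obtains $O(\log N)$ regret against $N$ general policies under strong convexity, but a $1/T$-net of the nonexpansive maps of a ball has $\log N=\Omega(T^n)$. Path-length bounds (Baby and Wang, 2022) are linear in $T$ for a rotating competitor. In online prediction, Hall and Willett (2013) use a given nonexpansive map or a finite list of them. Dogariu et al. (2025) predict unknown nonexpansive systems, with guarantees that depend on the conditioning of a linear lifting.

For Lipschitz regression, the regret exponent tends to one with the dimension (Rakhlin and Sridharan, 2014). We find that $\Pi_1$ is much easier. Its exponents for $n=3,4,5,6,7,8,\dots$ are
$$\tfrac13,\ \tfrac13,\ \tfrac38,\ \tfrac38,\ \tfrac25,\ \tfrac25,\ \dots$$
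The hardest policies spiral in $D-1$ planes, which keeps the visited states far apart. They then spend their slow contraction on arbitrary small motions in one more coordinate. Each plane takes two dimensions, which accounts for the staircase.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or a finite sequence, and $B^+$ for the pseudoinverse of $B$. The number of balls of radius $\xi$ needed to cover $\mathcal F$ is $\mathcal N(\mathcal F,\xi)$. A dyadic number is an integer power of two. Time intervals consist of integers. Constants in regret bounds may depend on $A,B,Q,G$ and $\rho$.

## 3. Competing with Nonexpansive Policies

**Definition 1.** *A sequence $(x_t)$ is a $\rho$-orbit if $\|x_{s+1}-x_{t+1}\|\le\rho\|x_s-x_t\|$ for all $s,t$.*

By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Hence $\rho$-orbits are exactly the trajectories of $\rho$-Lipschitz maps. We treat these trajectories as experts.

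The next lemma combines the minimax forecaster for static experts (Cesa-Bianchi and Lugosi, 2006, Chapter 8) with the two-level design of Gaillard and Gerchinovitz (2015). Its proof is in Appendix A.

**Lemma 1.** *For $\mathcal F\subset[-1,1]^T$ and $\gamma>0$, there is a forecaster with values in $[-1,1]$ whose square-loss regret against $\mathcal F$, on any outcomes in $[-1,1]$, is at most*
$$8\log\mathcal N(\mathcal F,\gamma)+C\int_0^\gamma\sqrt{\log\mathcal N(\mathcal F,\xi)}\,d\xi .$$

**Assumption A1. (Stabilizability)** The pair $(A,B)$ is stabilizable.

Under A1, the Riccati equation $S=Q+A^\top SA-A^\top SBW^{-1}B^\top SA$, with $W=I+B^\top SB$, has a solution $S\succ0$. For $K_*=W^{-1}B^\top SA$, the matrix $A_*=A-BK_*$ has spectral radius below one (Bertsekas, 2001). Put $g_t=0$ for $t>T$, and define
$$u_t=W^{1/2}(a_t+K_*x_t),\qquad v_t=W^{-1/2}B^\top\sum_{k\ge0}(A_*^\top)^kQg_{t+1+k}.$$
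Let $\tilde v_t$ retain the terms with $k\le H-2$, where $H=O(\log T)$ is chosen so that $\|v_t-\tilde v_t\|\le1/T$. Let $V$ be a constant bound on $\|\tilde v_t\|$.

Let $\mathcal X$ be the set of $1$-orbits $(x_1,\dots,x_{T+1})$ with $x_1=0$ and $\sum_{t\le T}\|x_t\|^2\le C_1T$, for a large constant $C_1$. Let $\mathcal U$ consist of the sequences
$$W^{1/2}\big(B^+(x_{t+1}-Ax_t)+K_*x_t\big),\qquad x\in\mathcal X,\tag{1}$$
clipped coordinatewise to $[-V,V]$.

The algorithm in Figure 1 reduces control to delayed prediction, following Foster and Simchowitz (2020). It handles the delay by interleaving (Weinberger and Ordentlich, 2002).

> For each coordinate and each residue modulo $H$, start the forecaster of Lemma 1, rescaled to $[-V,V]$, on the corresponding restriction of $\mathcal U$.
>
> **for** $t=1,\dots,T$ **do**
> 1. If $t>H$, give the outcome $\tilde v_{t-H}$ to the forecasters of residue $t$.
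> 2. Collect their next predictions into $u_t$.
> 3. Play $a_t=-K_*x_t+W^{-1/2}u_t$ and observe $g_t$.

*Figure 1. Tracking by aggregation of orbits.*

**Theorem 2.** *Let $n\ge3$ and $D=\lceil n/2\rceil$. Under A1,*
$$R_T(1)\le T^{D/(2D+2)+o(1)},\qquad R_T(\rho)=O(\log^2T)\ \text{ for }\rho<1 .$$
*If $B$ has rank $n$, then*
$$R_T(1)=\Omega\big(T^{D/(2D+2)}\big),\qquad R_T(\rho)=\Omega(T)\ \text{ for }\rho>1 .$$

The upper bound at $\rho=1$ rests on the following result.

**Theorem 3.** *Let $n\ge3$, $p=2D/(D+2)$ and $\zeta>0$. Let $\mathcal O_N$ be the set of restrictions to $[N,3N)$ of $1$-orbits $(x_t)_{t\ge0}$ in the unit ball of $\mathbb R^n$. For $T\ge T_0(n,\zeta)$, $N\le T$ and $0<\epsilon\le1$,*
$$\log\mathcal N(\mathcal O_N,\epsilon\sqrt N)\le T^\zeta\epsilon^{-p}.$$

## 4. Analysis

We prove Theorem 3 by encoding the orbit. Any $n+2$ states satisfy an affine relation. If the states are close, the relation stays nearly true as they move, so one stretch of the orbit can be recovered from $n+1$ others. We must show that there are enough close states and control the accumulated error.

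Fix $\eta\in(0,1)$, let $M$ be the least dyadic number at least $T^\eta$, and let $T$ be large. We write $a\lesssim b$ if $a\le M^Cb$, with $C$ depending only on $n$. This absorbs powers of $\log T$ and constants depending on $\eta$. For dyadic $r\le1$, put
$$m=r^{-D},\qquad \epsilon_0^2=r^2/m .$$
Since $m=\epsilon_0^{-p}$ and $\eta$ is arbitrary, it suffices to encode the orbit on $[N,3N)$ with $\lesssim m$ bits and total squared error $\lesssim N\epsilon_0^2$.

If $r<1/T$, rounding every state achieves this. If $m\lesssim1$, the zero sequence does. We therefore assume that $r\ge1/T$ and that $m$ exceeds a sufficiently large power of $M$, depending only on $n$.

### 4.1. Counting Returns

For $L\in[1,N/M^6]$, lift the orbit to $z_t=(x_t,t/L)\in\mathbb R^{n+1}$. For each lag $\ell\in\mathbb Z$, the distance $d_\ell(t)=\|z_{t+\ell}-z_t\|$ is nonincreasing in $t$. For $t\in[N/2,4N]$, define
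$$\mathcal B_\delta(t)=\{s:\|z_s-z_t\|\le\delta\},\qquad\beta_\delta(t)=|\mathcal B_\delta(t)|,\qquad Z_\delta(t)=\sum_\ell\big(2-d_\ell(t)/\delta\big)_+ .$$
Then $\beta_\delta\le Z_\delta\le2\beta_{2\delta}$, $\beta_\delta\le2\delta L+1$ and $\beta_4\ge L$.

Let $\Psi(t)=\sum_\delta\log Z_\delta(t)$, summed over dyadic $\delta\in[r/2,M^4]$. Each summand is nondecreasing, and the total increase of $\Psi$ is $O(\log^2T)\le M$. Extend $\Psi$ by its end values outside $[N/2,4N]$. Call $t\in[3N/4,7N/2]$ *regular* if
$$\Psi(t+s)-\Psi(t-s)\le\frac{s}{M^5L}\qquad\text{for all integers }s\ge rL,\tag{2}$$
and *irregular* otherwise.

**Lemma 4.** *Let $r\le\delta\le\delta'\le M^4$ be dyadic.*

*(i) For $t\le t'$,*
$$\sum_{\ell:\,d_\ell(t')\le\delta}\min\Big\{1,\frac{d_\ell(t)-d_\ell(t')}\delta\Big\}\le Z_\delta(t')\big(\Psi(t')-\Psi(t)\big).$$

*(ii) If $t',t''$ are within $M^4L$ of the same regular time, then $Z_{\delta'}(t')\le C_n(\delta'/\delta)^{n+1}\beta_\delta(t'')$.*

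*(iii) Only $O(M^6L)$ times are within $3rL$ of an irregular time.*

*Proof.* The sum in (i) is at most $Z_\delta(t')-Z_\delta(t)$. Now use $1-e^{-a}\le a$.

For (ii), split the ball of radius $2\delta'$ about $z_{t'}$ into $O((\delta'/\delta)^{n+1})$ cells of diameter $\delta/2$. If $z_s$ lies in a most populated cell, that cell has at most $Z_{\delta/2}(s)$ points. By (2), $Z_{\delta/2}(s)\le eZ_{\delta/2}(t'')\le2e\beta_\delta(t'')$.

For (iii), apply Vitali's covering lemma to the intervals $[t-s,t+s]$ violating (2). The radii of a disjoint family sum to at most $M^6L$, and each radius is at least $rL$. □

Call a dyadic $b\in[r,1]$ *sparse at $t$* if $Z_b(t)\le b^{D+\eta}L/M$. The next lemma says that an orbit with so few returns has no flat direction left.

**Lemma 5.** *Let $t$ be regular and let $b$ be sparse at $t$. For every unit vector $w\in\mathbb R^n$, there is a dyadic $\delta\in[b,M]$ such that at least a fraction $1/M$ of the pairs $s,s'\in\mathcal B_\delta(t)$ satisfy $|\langle w,x_s-x_{s'}\rangle|\ge\delta/M$.*

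The proof is in Appendix A. It is a finite-time, multiscale relative of the classical fact that nonexpansive dynamics act isometrically on their limit sets (Dafermos and Slemrod, 1973).

### 4.2. Finding Approximate Periods

Consider the values $L_i=N/M^{6+i}$, $i\ge0$, that are at least $M^9m$. If there are none, then $N\lesssim m$ and we round every state. For $L=L_i$, let $h_0$ be the largest power of $M$ not exceeding $L/(M^9m)$. A *block of level $k$* is an interval $[jh,(j+1)h)$ with $h=h_0/M^k\ge1$. Thus $k\le1/\eta$.

Successively, let $E_i$ be the union of the level-0 blocks that consist of regular times for $L_i$ and contain a time of $[N,3N)$ outside $E_0\cup\dots\cup E_{i-1}$. A time still uncovered after step $i$ is within $rL_i$ of an irregular time for $L_i$. Lemma 4(iii), together with $N\lesssim L_0$, gives
$$\#\{t:\operatorname{dist}(t,E_i)\le rL_i\}\lesssim L_i .\tag{3}$$
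It also shows that $\lesssim m$ times remain uncovered at the end. We round those states directly.

Fix $L=L_i$ and $E=E_i$. Let $b(t)$ be the largest scale sparse at $t$, or $r$ if there is none. This function is nonincreasing, so it is constant on each of $O(\log T)$ intervals. It suffices to encode $E\cap J$ for one such interval $J$. Write $b$ for the value of $b(t)$ on $J$.

**Lemma 6.** *For each level $k$, there is $\Lambda\subset h\mathbb Z\cap[0,rL]$ with $|\Lambda|=M^k$ and $|\Lambda-\Lambda|\le M^{k+1}$, such that $d_\lambda(t)\le M^2b$ whenever $\lambda\in\Lambda-\Lambda$ and $t,t+\lambda\in J$.*

*Proof.* Let $t_0=\min J$. Call $\ell$ a *$c$-period* if $\|x_{t+\ell}-x_t\|\le c$ for all $t\ge t_0$. If $\ell$ is a $c$-period and $\ell'$ is a $c'$-period, comparison with $x_{t+\ell}$ gives
$$\|x_{t+\ell-\ell'}-x_t\|\le c+c'\qquad\text{whenever }t,\ t+\ell-\ell'\ge t_0 .\tag{4}$$

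Either $b=1$ or $2b$ is not sparse at $t_0$. In both cases $\beta_{4b}(t_0)\ge b^DL/(2M^2)$. This supplies that many $4b$-periods in $[-4bL,4bL]$. Some interval of length $rL/M^2$ contains at least $b^{D-1}rL/(18M^4)\ge M^4h_0$ of them. Take differences within a most frequent residue class modulo $h$. By (4), we obtain $M^{k+4}-1$ positive $8b$-periods, all divisible by $h$ and at most $rL/M^2$.

Start from $\Lambda=\{0\}$. Repeat $k$ times: choose one of these periods $\ell$ with $j\ell\notin\Lambda-\Lambda$ for $1\le j<M$, and replace $\Lambda$ by $\Lambda+\{0,\dots,M-1\}\ell$. Each step multiplies $|\Lambda|$ by $M$. Throughout, $|\Lambda-\Lambda|\le(2M)^k\le M^{k+1}$, so at most $M^{k+2}$ choices are excluded.

The resulting elements are nonnegative $8bkM$-periods of size at most $rL$. By (4), $d_\lambda(t)\le16bkM+r\le M^2b$. □

### 4.3. Bounding the Error of an Affine Relation

Call a block $[t,t+h)$ *ordinary* if it lies in $E\cap J$ and $\Psi(t+h)-\Psi(t)\le1/m$. At each level, at most $Mm+2$ blocks of $E$ meet $J$ without being ordinary.

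**Lemma 7.** *For each level, there are numbers $\Delta(I)\ge\epsilon_0^2$, indexed by its blocks $I\subset E$, with $\sum_Ih\Delta(I)\lesssim N\epsilon_0^2$ and the following property. Suppose that at most $n+2$ distinct ordinary blocks $I_i$ have starting times $t_i$ in one translate of $\Lambda$, and that $\sum_ic_i(x_{t_i},1)=0$. Then*
$$\Big\|\sum_ic_ix_{t_i+j}\Big\|^2\le\sum_ic_i^2\Delta(I_i),\qquad0\le j<h .$$

*Proof.* Write $e=\sum_ic_ix_{t_i+j}$. A time shift changes squared distances equally for $x$ and for $z$.

*Case $b=r$.* Since $\sum_ic_i=0$,
$$\|e\|^2=-\tfrac12\sum_{i,i'}c_ic_{i'}\|x_{t_i+j}-x_{t_{i'}+j}\|^2 .$$
The right side vanishes at $j=0$. Subtract that identity, and use monotonicity and $2|c_ic_{i'}|\le c_i^2+c_{i'}^2$. This proves the inequality with
$$\Delta([t,t+h))=\epsilon_0^2+\sum_{\lambda\in\Lambda-\Lambda:\ t,\,t+\lambda\in J}\big(d_\lambda(t)^2-d_\lambda(t+h)^2\big).$$
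For each $\lambda$, these decrements sum over blocks to at most $M^4r^2$. Hence $\sum_Ih\Delta(I)\le|E|\epsilon_0^2+M^5h_0r^2\lesssim N\epsilon_0^2$.

*Case $b>r$.* Assume $e\ne0$. The time $t=t_1+j$ is regular and $b$ is sparse at $t$. Take $\delta$ from Lemma 5 for $w=e/\|e\|$, and put $\delta'=2M^2\delta$. For $s\in\mathcal B_\delta(t)$ we have $\|z_s-z_{t_i+j}\|\le\delta'$. Set
$$\theta_i(s)=\|z_{s-j}-z_{t_i}\|-\|z_s-z_{t_i+j}\|\ge0 .$$
By Lemma 4(i) and (ii), the average of $\min\{1,\theta_i(s)/\delta'\}$ over $\mathcal B_\delta(t)$ is $\lesssim1/m$. Since $m$ is large, one of the pairs $s,s'$ supplied by Lemma 5 has $\theta_i(s),\theta_i(s')\lesssim\delta/m$ for all $i$. Now
$$-2\langle e,x_s-x_{s'}\rangle=\sum_ic_i\big(\|x_{t_i+j}-x_s\|^2-\|x_{t_i+j}-x_{s'}\|^2\big).$$
Shifting all times back by $j$ makes the right side zero, and changes each squared distance by $\lesssim\delta^2/m$. Therefore $\|e\|\delta/M\lesssim(\delta^2/m)\sum_i|c_i|$, and so $\|e\|^2\lesssim m^{-2}\sum_ic_i^2$. As $D\ge2$, we have $m^{-2}\le\epsilon_0^2$. We can thus take $\Delta(I)=M^C\epsilon_0^2$. □

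### 4.4. Bounding the Entropy

*Proof of Theorem 3.* We give each block of $E$ an error allowance. A block of length one gets $\Phi(I)=\epsilon_0^2$. A longer block, with children $I'$ at the next level, gets
$$\Phi(I)=\kappa\Big(|I|\Delta(I)+\sum_{I'}\Phi(I')\Big),\qquad\kappa=3(n+2)^2 .$$
There are at most $1+1/\eta$ levels. By Lemma 7, the level-0 allowances sum to $\lesssim N\epsilon_0^2$.

*The code.* Initially, the level-0 blocks of $E$ that meet $J$ are *active*. At each level with $h>1$, greedily form disjoint clusters of $M^2$ ordinary active blocks whose starting times lie in one translate of $\Lambda$.

In each cluster, consider the vectors $(x_t,1)/\sqrt{\Phi(I)}$, where $t$ is the start of $I$. Choose among them a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $I_i$ be its at most $n+1$ blocks, starting at $t_i$. By Cramer's rule, every other block $I$ of the cluster satisfies
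$$(x_t,1)=\sum_ic_i(x_{t_i},1),\qquad c_i^2\le\Phi(I)/\Phi(I_i).\tag{5}$$
Record the times $t,t_i$ and the coefficients, rounded to accuracy $\epsilon_0/(n+1)$. This takes $O(\log T)$ bits per block.

The basis blocks and the unclustered active blocks are *retained*. Their children that meet $J$ become active. At $h=1$, record each active state to accuracy $\epsilon_0$.

*Its length.* Let $U$ be the set of starts of unclustered ordinary active blocks. Each translate of $\Lambda$ contains fewer than $M^2$ points of $U$. By (3), $\lesssim L/h$ translates meet $U$. Double counting gives $|U|M^k\lesssim L/h$, so $|U|\lesssim L/h_0\lesssim m$.

The number $\nu_k$ of active blocks at level $k$ therefore satisfies $\nu_0\lesssim m$ and
$$\nu_{k+1}\le M\Big(\frac{n+1}{M^2}\nu_k+M^Cm\Big).$$
Hence $\nu_k\lesssim m$ at every level, and the code has $\lesssim m$ bits.

*Its error.* Decode from short blocks to long ones. A retained block is assembled from its children. Any other active block is the recorded combination of decoded basis blocks. Decoded states are always projected onto the unit ball.

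We claim that each active block $I$ has squared error at most $\Phi(I)$ on $I\cap J$. By induction, a retained block has squared error at most $\Phi(I)/\kappa$. For any other block, the error has three parts, whose squared norms are bounded as follows:

- The failure of (5) at later offsets contributes at most $(n+2)\Phi(I)/\kappa$, by Lemma 7 and (5).
- The errors of the basis blocks contribute at most $(n+1)^2\Phi(I)/\kappa$, by (5).
- Rounding contributes at most $h\epsilon_0^2\le\Phi(I)/\kappa$.

Three times their sum is at most $\Phi(I)$, which proves the claim. Summing at level 0, and then over all pairs $(E,J)$, completes the proof. □

### 4.5. Putting the Bounds Together

*Proof of the upper bounds in Theorem 2.* The Riccati equation gives
$$x_t^\top Qx_t+\|a_t\|^2=\|u_t\|^2+x_t^\top Sx_t-x_{t+1}^\top Sx_{t+1}.$$
Also $x_{t+1}=A_*x_t+BW^{-1/2}u_t$, so $\sum_tg_t^\top Qx_t=\sum_tv_t^\top u_t$. Thus every action sequence has total loss
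$$\|u-v\|^2-x_{T+1}^\top Sx_{T+1}+c(g),\tag{6}$$
where $c(g)$ depends only on the targets.

The learner's $u_t$ are bounded, so its loss is $O(T)$. We need only consider competitors with smaller loss, whose trajectories lie in $\mathcal X$ if $C_1$ is large. Replacing their actions by $B^+Ba_t$ preserves the states and does not increase the loss. Their sequence $u^\pi$ is then (1).

For $x\in\mathcal X$ and $1\le s,k\le t/4$, the orbit property gives $\|x_t\|\le\|x_{t-k}\|+\|x_{s+k}\|+\|x_s\|$. Averaging over $s,k$ shows that
$$\|x_t\|\le C\sqrt{T/t},\qquad t\le T+1.\tag{7}$$
(For $t<4$ this is immediate.) So the competitor's terminal term in (6) is $O(1)$. Since $\|u-u^\pi\|=O(\sqrt T)$, replacing $v$ by $\tilde v$ changes the regret by $O(1)$. Clipping $u^\pi$ only brings it closer to $\tilde v$. The control regret is therefore at most $O(1)$ plus the sum of the regrets of the $dH$ forecasters.

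For dyadic $N\ge1$, (7) places the orbit from time $N$ onward in a ball of radius $C\sqrt{T/N}$. Kirszbraun's theorem, followed by projection, continues it forever within that ball. Theorem 3 then covers the times $[2N,4N)$. Combining these $O(\log T)$ intervals and applying (1) gives
$$\log\mathcal N(\mathcal U,\xi)\le T^{o(1)}(\sqrt T/\xi)^p,\qquad\xi\le\sqrt T.$$
As $p<2$, Lemma 1 with $\gamma^2=T^{p/(p+2)}$ bounds each forecaster's regret by $T^{p/(p+2)+o(1)}$. Finally, $p/(p+2)=D/(2D+2)$.

For $\rho<1$, the sequence $u^\pi$ is within $1/T$ of a constant after $O(\log T)$ rounds. Use constant sequences in place of $\mathcal U$, with $\gamma=1$. Each forecaster has regret $O(\log T)$ against these, and the initial rounds cost $O(\log T)$ in total. □

## 5. Lower Bounds

In this section $B$ has rank $n$. We use Assouad's method (see Tsybakov, 2009).

**Lemma 8.** *Let $\rho\ge1$, and let $(y^\sigma_t)_{0\le t<T}$, $\sigma\in\{\pm1\}^q$, be $\rho$-orbits bounded by $C_0$. Suppose that flipping one sign moves $y^\sigma$ by at most $C_0$. Suppose also that there are disjoint sets $I_i\subset[0,T-2]$ such that the restrictions of $y^\sigma$ and $y^{\sigma'}$ to $I_i$ are at distance at least $c_0$ whenever $\sigma_i\ne\sigma'_i$. Then $R_T(\rho)\ge cq-C$, where $c,C>0$ do not depend on $q$ or $T$.*

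*Proof.* For a small constant $\tau$ and a unit vector $e$, set $x^\sigma_1=0$ and $x^\sigma_{t+2}=\tau(y^\sigma_t+3C_0e)$. This is a $\rho$-orbit, because the distance from $0$ to the other points is at least their diameter. If $F$ is a $\rho$-Lipschitz map generating it, then $\pi(x)=B^+(F(x)-Ax)$ belongs to $\Pi_\rho$. Define
$$\mathcal L_g(x)=\sum_{t\le T}(x_t-g_t)^\top Q(x_t-g_t)+\sum_{t<T}\|B^+(x_{t+1}-Ax_t)\|^2 .$$
The learner loses at least $\mathcal L_g(x)$, and $\pi$ loses $\mathcal L_g(x^\sigma)+O(1)$.

Choose $\bar g$, with $\bar g_1=0$, so that the gradient of $\mathcal L_{\bar g}$ in $x_2,\dots,x_T$ vanishes at $x^\sigma$. Then $\bar g_t$ is a linear function of $x^\sigma_{t-1},x^\sigma_t,x^\sigma_{t+1}$ with bounded coefficients. For small $\tau$, its coordinates are at most $G/(2\sqrt n)$ in absolute value.

Draw $\sigma$ uniformly. Given $\sigma$, draw all target coordinates independently from $\{\pm G/\sqrt n\}$ with mean $\bar g$. Since $x_t$ is determined before $g_t$ is revealed,
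$$\mathbb E[\mathcal L_g(x)-\mathcal L_g(x^\sigma)]=\mathbb E[\mathcal L_{\bar g}(x)-\mathcal L_{\bar g}(x^\sigma)]\ge\lambda_{\min}(Q)\,\mathbb E\sum_{t\le T}\|x_t-x_t^\sigma\|^2 .$$

Flipping one sign changes the target law by $O(\tau^2)$ in relative entropy. By Pinsker's inequality, for small $\tau$ every guess of $\sigma_i$ is wrong with probability at least $1/4$. Guess $\sigma_i$ from the family member nearest to $x$ on $I_i+2$. A wrong guess forces squared error at least $(\tau c_0/2)^2$ there. Sum over $i$. □

*Proof of the lower bounds in Theorem 2.* For $\rho=1$, let $K=\lceil T^{1/(2D+2)}\rceil$, $q=K^D$ and $h=T/q$. Fix a nonzero smooth function $\phi$ supported in $[1/4,3/4]$. Define $y^\sigma_t=(Y_t,w(t))\in\mathbb C^{D-1}\times\mathbb R\subset\mathbb R^n$ by
$$Y_t=\big(e^{(-1+\mathrm iK^j)t/T}\big)_{j=1}^{D-1},\qquad w(t)=a\sum_{i=0}^{q-1}\sigma_i\phi(t/h-i),\qquad a^2=c_1K^{-D-2}.$$

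For $s<t$, put $\mu=\min\{1,(t-s)/h\}$ and $\theta=(t-s)/T$. We claim that $\|Y_t-Y_s\|\ge c\mu/K$. If $\theta\ge1/K$, this follows by comparing moduli. Otherwise take the largest $j\le D-1$ with $K^j\theta\le1$. The arguments in coordinate $j$ differ by $K^j\theta$, which either exceeds $1/K$ or equals $(t-s)/(Kh)$. This proves the claim.

One time step multiplies $\|Y_t-Y_s\|^2$ by $e^{-2/T}$, so it lowers this quantity by at least $c\mu^2/(K^2T)$. On the other hand, $|w(t)-w(s)|\le Ca\mu$ and $|w'(t)-w'(s)|\le Ca\mu/h$. One step therefore raises $(w(t)-w(s))^2$ by at most
$$Ca^2\mu^2/h=Cc_1\mu^2/(K^2T).$$
For small $c_1$, every $y^\sigma$ is a $1$-orbit. Since $a^2h=\Theta(1)$ and $h\to\infty$, Lemma 8 applies with $I_i$ the support of the $i$th bump. It gives $R_T(1)=\Omega(K^D)$.

For $\rho>1$, choose $k\ge2$ with $3^{1/k}\le\rho$, and let $q=\lfloor T/k\rfloor$. Put $\xi_i=0$ for $i\ge q$. For $i<q$, put $\xi_i=\xi_{i+1}/3$ or $\xi_i=1-\xi_{i+1}/3$, according to $\sigma_i$. Thus $\xi_{i+1}=3\min\{\xi_i,1-\xi_i\}$. Let
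$$y^\sigma_{ik+j}=\big(e^{2\pi\mathrm ij/k},\ c_13^{j/k}\xi_i\big),\qquad0\le j<k .$$
Pairs with equal $j$ expand by at most $3^{1/k}$. Other pairs are at distance at least $2\sin(\pi/k)$, and their squared distance grows by at most $9c_1^2$. For small $c_1$ these sequences are $\rho$-orbits.

The sign $\sigma_i$ decides whether $\xi_i\le1/3$ or $\xi_i\ge2/3$. Flipping it changes $\xi_l$ by at most $3^{l-i}$ for $l\le i$, and leaves later values unchanged. Lemma 8 with $I_i=\{ik\}$ gives linear regret. □

## 6. Conclusions and Future Work

Nonexpansive policies form a separate regime between contracting policies, which allow polylogarithmic regret, and expanding ones, which can force linear regret. We found its exponent for fully actuated systems in every dimension $n\ge3$.

We have not determined the exponents for $n\le2$, where embedding orbits in $\mathbb R^3$ gives the upper bound $T^{1/3+o(1)}$. Our $o(1)$ term is not explicit, because Lemma 5 uses compactness. Finally, Figure 1 establishes the minimax rate without any claim of efficiency, and we do not know whether the rate can be attained in polynomial time.

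## A. Proofs

*Proof of Lemma 1.* Partition $\mathcal F$ into $\mathcal N(\mathcal F,\gamma)$ cells of diameter at most $2\gamma$. For one cell, and independent uniform signs $\sigma_s$, let
$$\Omega_t(e_1,\dots,e_t)=\mathbb E\sup_f\Big[-\sum_{s\le t}e_sf_s+4\sum_{s>t}\sigma_sf_s\Big].$$
Predict $\hat y_t=(\Omega_t(\dots,-4)-\Omega_t(\dots,4))/8\in[-1,1]$. After seeing the outcome $y_t$, set $e_t=2(\hat y_t-y_t)$. Convexity in $e_t\in[-4,4]$ gives $e_t\hat y_t+\Omega_t\le\Omega_{t-1}$. The regret against the cell is thus at most $\sup_f\sum_te_t(\hat y_t-f_t)\le\Omega_0$. Dudley's inequality bounds $\Omega_0$ by the stated integral.

The square loss is $1/8$-exp-concave on this range. Combining the cell forecasters by exponential weights therefore adds at most $8\log\mathcal N(\mathcal F,\gamma)$. □

*Proof of Lemma 5.* Suppose that the lemma fails along a sequence of instances with $n,\eta$ fixed and $T\to\infty$. All limits and all $O,o$ statements below are taken along a fixed nonprincipal ultrafilter. Shift time and space so that $t=0$ and $z_0=0$, and write $\beta_\delta=\beta_\delta(0)$. We will construct $D$ mutually orthogonal planes in $\mathbb R^n$, all orthogonal to the unit vector $\lim w$. Since $2D\ge n$, this is impossible.

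*Step 1: critical scales.* For $j=1,\dots,D$, let $\delta_j$ maximize $\beta_\delta/\delta^{j+\eta}$ over dyadic $\delta\in[b,M]$. Since $\beta_4\ge L$, the maximum is at least $cL$. The bound $\beta_\delta\le2\delta L+1$ then gives $\delta_j=O(1)$. By Lemma 4(ii) and sparsity,
$$cLb^{D+\eta}\le\beta_{\delta_j}\le C(\delta_j/b)^{n+1}b^{D+\eta}L/M,$$
so $\delta_j/b\to\infty$.

Group the indices $j$ according to whether their scales are comparable. Fix a group with least index $j_0$ and greatest index $j_1$, and let $\delta=\delta_{j_0}$. For each fixed dyadic $\lambda$, maximality and Lemma 4(ii) give
$$\lim\beta_{\lambda\delta}/\beta_\delta\le C\min\{\lambda^{j_0+\eta},\lambda^{j_1+\eta}\},\tag{8}$$
with $C$ independent of $\lambda$. For fixed dyadic $\lambda,\lambda'$ and times $u,u'=O(L)$, Lemma 4(ii) also gives
$$Z_{\lambda'\delta}(u')=O(\beta_{\lambda\delta}(u)).\tag{9}$$
When $\lambda=\lambda'$, the constant in (9) depends only on $n$.

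*Step 2: a group of isometries.* Let $\Gamma$ be the set of integer sequences $\ell$ with $\|z_\ell\|=O(\delta)$. These satisfy $\ell=O(\delta L)$. We claim that
$$d_\ell(u)=\|z_\ell\|+o(\delta)\qquad\text{for }\ell\in\Gamma,\ u=O(L).\tag{10}$$

Let $u_-=\min\{0,u\}$ and $u_+=\max\{0,u\}$, so $d_\ell(u_+)=O(\delta)$. Suppose that $d_\ell$ drops by at least $3\lambda\delta$ from $u_-$ to $u_+$, for a fixed dyadic $\lambda$. Every $k$ with $d_k(u_-+\ell)\le\lambda\delta$ also has $d_k(u_++\ell)\le\lambda\delta$. For each such $k$, the distance $d_{\ell+k}$ drops by at least $\lambda\delta$ and ends at $O(\delta)$. There are $\beta_{\lambda\delta}(u_-+\ell)$ such lags. Lemma 4(i) and (9) then bound $\Psi(u_+)-\Psi(u_-)$ below by a positive constant. This contradicts (2) and proves (10).

By (10), $\Gamma$ is an additive group. Moreover, $y(\ell)=\lim z_\ell/\delta$ satisfies $\|y(k+\ell)-y(k)\|=\|y(\ell)\|$. Translation by $k$ is therefore an isometry of $X=y(\Gamma)$. On $\mathcal V=\operatorname{span}X$ there are unique orthogonal maps $U_k$ with
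$$y(k+\ell)=y(k)+U_ky(\ell),\qquad U_{k+k'}=U_kU_{k'} .\tag{11}$$
Let $\mathcal V_0$ be their common fixed space and $\mathcal V_1$ its orthogonal complement in $\mathcal V$. Then $\mathcal V_1$ is spanned by the vectors $(U_k-I)y(\ell)$. The last coordinate of $y$ is additive, so $\mathcal V_1\subset\mathbb R^n\times\{0\}$.

The $U_k$ commute. Hence $\mathcal V_1$ splits orthogonally into lines, on which they act by signs, and planes, on which they act by rotations. Let $q_1$ be the number of planes and $q_0=\dim\mathcal V_0$. By (11), $(U_k-I)y(\ell)=(U_\ell-I)y(k)$. On each summand some $U_k-I$ is invertible, so the component of $y(\ell)$ there is $(U_\ell-I)a$ for a fixed vector $a$. Thus $X$ projects into a circle on each plane and into two points on each line.

*Step 3: counting planes.* For small $\lambda$, the part of $X$ in the closed unit ball is covered by $C\lambda^{-q_0-q_1}$ balls of radius $\lambda/4$. Along the ultrafilter, the doubled balls cover all $z_s/\delta$ with $s\in\mathcal B_\delta(0)$, because a sequence of uncovered points would converge to an uncovered point of $X$. The pigeonhole principle and (9) give $\lim\beta_{\lambda\delta}/\beta_\delta\ge c\lambda^{q_0+q_1}$. Letting $\lambda\to0$ in (8) yields $q_0+q_1\ge j_1+1$.

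The projection of $X$ onto $\mathcal V_0$ is an additive group spanning $\mathcal V_0$, and its projection onto $\mathcal V_1$ is bounded. For large $\lambda$, the set $X$ therefore contains $c\lambda^{q_0}$ points of norm at most $\lambda/2$ at mutual distance at least $3$. Their unit balls are disjoint, so (9) gives $\lim\beta_{\lambda\delta}/\beta_\delta\ge c\lambda^{q_0}$. Letting $\lambda\to\infty$ in (8) yields $q_0\le j_0$.

Consequently $q_1\ge j_1-j_0+1$. The groups together provide at least $D$ planes.

*Step 4: planes from different groups are orthogonal.* Let primes refer to a group with a larger scale, so that $\delta=o(\delta')$. Fix $k,\ell\in\Gamma$, $s_0\in\Gamma'$ and a small dyadic $\lambda$. Since $k,\ell=O(\delta L)$ and $\delta\ge r$, condition (2) shows that $\Psi$ varies by $o(\delta)$ among the times $0,k,\ell,k+\ell$.

Let $s$ range over $\mathcal B_{\lambda\delta'}(s_0)$. Apply Lemma 4(i), at a large fixed dyadic multiple of $\delta'$, to the lags $s$ between times $0$ and $k$. Apply it also to the lags $s-\ell$ between times $\ell$ and $\ell+k$. By (9) and averaging, some such $s$ satisfies
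$$|d_s(k)-d_s(0)|+|d_{s-\ell}(\ell+k)-d_{s-\ell}(\ell)|=o(\delta\delta').$$
Also $d_\ell(k)-d_\ell(0)=o(\delta)$ by (10). Each squared side of the triangle $z_0,z_\ell,z_s$ thus changes by $o(\delta\delta')$ under the shift by $k$. By polarization,
$$\langle z_{s+k}-z_k,\ z_{\ell+k}-z_k\rangle=\langle z_s,z_\ell\rangle+o(\delta\delta').$$

By (10) at scale $\delta'$, we have $(z_{s+k}-z_k)/\delta'\to y'(s)$. Dividing by $\delta\delta'$ gives $\langle y'(s),(U_k-I)y(\ell)\rangle=0$. Since $\|y'(s)-y'(s_0)\|\le\lambda$ and $\lambda$ is arbitrary, $\mathcal V_1$ is orthogonal to $X'$, and hence to $\mathcal V_1'$.

*Step 5: the flat direction.* Regard $w$ as a vector of $\mathbb R^n\times\{0\}$, and suppose that $\langle\lim w,y(\ell)\rangle\ne0$ for some $\ell\in\Gamma$. For a small fixed dyadic $\lambda$, all $s\in\mathcal B_{\lambda\delta}(\ell)$ and $s'\in\mathcal B_{\lambda\delta}(0)$ then satisfy $|\langle w,x_s-x_{s'}\rangle|\ge c\delta$. By (9), these form a fixed positive fraction of the pairs in $\mathcal B_{\lambda'\delta}(0)$, for a large fixed dyadic $\lambda'$. The conclusion of the lemma would then hold at scale $\lambda'\delta$, contrary to assumption.

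So $\lim w$ is orthogonal to every $X$, and therefore to all the planes. This is the required contradiction. □
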